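# A SHARP THRESHOLD FOR UNAVOIDABLE ε-STATIONARY POINTS ON NEGATIVELY CURVED MANIFOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient sampling on a Riemannian manifold calls a point ε-stationary if zero is a convex combination of subgradients transported to it from distance at most ε. We determine when curvature alone forces such points to exist. Consider a Hadamard manifold of dimension at least two with sectional curvature at most −1, the exponential retraction, and any isometric vector transport satisfying the locking condition. We prove that every closed ball of radius $r$ contains an ε-stationary point of every locally Lipschitz function, provided that $\tanh(r/2)\tanh(\varepsilon/2)\ge1/\sqrt2$. On hyperbolic space with parallel transport this condition is also necessary, so the critical sampling radius is $\operatorname{arccosh}3$ in every dimension. The proof uses the homology of the loop space of a sphere. For parallel transport we also show that three subgradients produce an exact certificate in hyperbolic space if $\varepsilon\ge4.04$, and that ε-stationary points are unavoidable for large ε on positive definite matrices of determinant one.

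**Key words.** Riemannian optimization, gradient sampling, Goldstein subdifferential, vector transport, holonomy, loop space

**AMS subject classifications.** 49J52, 65K05, 53C20, 55P35

## 1. Introduction.

We consider the stationarity condition

$$0\in\partial_\varepsilon f(x),\quad x\in M,$$

where $f$ is a locally Lipschitz function on a complete Riemannian manifold $M$, and $\partial_\varepsilon f(x)$ is the convex hull of the subgradients at points within distance ε of $x$, transported to $T_xM$. In linear spaces this condition goes back to Goldstein [9]. It underlies gradient sampling [4, 15] and the complexity theory started in [20]. Grohs and Hosseini [10] carried it over to manifolds. Hosseini and Uschmajew [13] formulated it for isometric vector transports satisfying the locking condition of [14], and analyzed a Riemannian gradient sampling algorithm whose fixed-radius version aims at ε-stationary points [13, Theorem 4.5]. Their only restriction on ε is the injectivity radius, which is infinite on Hadamard manifolds.

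In $\mathbb R^n$, a nonconstant linear function has no ε-stationary point, however large ε is. Existence of such points is thus a property of the cost function. The subject of this paper is whether that remains true in negative curvature: *for which sampling radii does the manifold itself force every function to have ε-stationary points, and how densely do they lie?*

It is known that linear functions have no exact counterpart in negative curvature [1, 17], and that this makes geodesically convex optimization harder [5, 6]. Nonexistence of parallel gradient fields does not answer our question, because the absence of ε-stationary points only requires nearby gradients to lie in a common open half-space. In the analysis of nonsmooth Riemannian methods, holonomy has been bounded from above as an error term [8, 19]. We need a bound from below that holds for all vector fields. A result in this spirit is the Lipschitz minimality of Hopf vector fields on spheres [7], but it concerns a compact space and an infinitesimal quantity. We know of no earlier bound of this kind for the ε-subdifferential.

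Let $M$ be a Hadamard manifold of dimension $n\ge2$ with curvature at most −1, equipped with the exponential retraction and any transport admitted in [13]. Put

$$\sigma(r,\varepsilon):=\max\{0,\ 1-2\tanh^2(r/2)\tanh^2(\varepsilon/2)\}.\tag{1.1}$$

Our main result, Theorem 4.2, states that for an $L$-Lipschitz function every closed ball of radius $r$ contains a point at which $\partial_\varepsilon f$ has an element of norm at most $L\sigma(r,\varepsilon)$. Exact ε-stationary points are therefore unavoidable once

$$\varepsilon>\operatorname{arccosh}3\approx1.763.$$

Neither the dimension nor a lower bound on $f$ enters. On hyperbolic space $\mathbb H^n$ with parallel transport, both this threshold and the radius $r$ at which σ vanishes are optimal (Theorem 4.3).

For $n=2$ one can lift angles to the real line and add them along a polygon. In higher dimensions there is no such lift, and the transport may twist vectors arbitrarily around geodesics. We replace the winding number by the filtration of the loop space of $S^{n-1}$ by length, a tool from Morse theory [18] and from Gromov's work on dilatation [11]. A vector field that is too close to parallel would allow us to shorten all long homology classes of loops, which is impossible.

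Two further results concern exact certificates, both for parallel transport. In $\mathbb H^n$ with $\varepsilon\ge4.04$, three deterministic subgradient queries always suffice. In Euclidean space, by contrast, deterministic methods need exponentially many queries in the dimension for approximate stationarity at small fixed accuracy [16]. We also treat positive definite matrices of determinant one, where the curvature is only nonpositive. There we obtain a finite threshold but not its value. None of this affects the convergence of gradient sampling as $\varepsilon\downarrow0$. The results show when the fixed-radius criterion can be met regardless of the cost function.

Section 2 fixes notation and provides two topological lemmas. Section 3 contains the main work, an inequality for unit vector fields. In section 4 we derive the stationarity result and its sharpness. Section 5 treats the two special geometries.

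## 2. Preliminaries.

We write $\bar B(x,r)$ for closed balls and $\angle(u,v)\in[0,\pi]$ for the angle between nonzero vectors. Homology is singular homology with coefficients in $\mathbb Z_2$.

**Vector transports.** Let $M$ be a Hadamard manifold with the exponential map as retraction. A vector transport gives invertible linear maps $\mathcal T_{x\leftarrow y}\colon T_yM\to T_xM$ that depend continuously on $(x,y)$ and satisfy $\mathcal T_{x\leftarrow x}=\mathrm{Id}$. As in [13], we require them to be isometries and to satisfy the locking condition. For the exponential map the latter reads

$$\mathcal T_{\gamma(0)\leftarrow\gamma(t)}(\dot\gamma(t))=\dot\gamma(0)\quad\text{for every geodesic }\gamma.\tag{2.1}$$

Parallel transport is one example.

Given $o\in M$, we identify all tangent spaces with $T_oM=\mathbb R^n$ by parallel transport along the geodesics issuing from $o$. Then $\mathcal T_{x\leftarrow y}$ becomes an orthogonal matrix $Q(x,y)$, continuous in $(x,y)$. Let $S$ be the unit sphere of $\mathbb R^n$. The radial field $\nu=\operatorname{grad}\operatorname{dist}(o,\cdot)$ satisfies $\nu(\exp_o(sp))=p$ for $p\in S$ and $s>0$.

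**Riemannian ε-subdifferential.** With $\partial f$ the Clarke subdifferential, let

$$\partial_\varepsilon f(x):=\operatorname{cl}\operatorname{conv}\{\mathcal T_{x\leftarrow y}(\partial f(y)):y\in\bar B(x,\varepsilon)\},\qquad\rho_\varepsilon(x):=\min_{w\in\partial_\varepsilon f(x)}\|w\|.$$

The point $x$ is ε-stationary if $\rho_\varepsilon(x)=0$. The graph of $\partial f$ over a compact set is compact. By Carathéodory's theorem the same holds for $\partial_\varepsilon f$, so $\rho_\varepsilon$ is lower semicontinuous.

**Hyperbolic triangles.** Consider a triangle in $\mathbb H^2$ with sides $a,b$, included angle γ, and remaining angles $\gamma_1,\gamma_2$. Let $\tau=\tanh(a/2)\tanh(b/2)$ and $\alpha=\arccos\tau$. Napier's formula gives

$$\tan\frac{\gamma_1+\gamma_2}{2}\,\tan\frac\gamma2=\frac{\cosh\frac{a-b}2}{\cosh\frac{a+b}2}=\frac{1-\tau}{1+\tau}=\tan^2\frac\alpha2.\tag{2.2}$$

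Two acute angles whose tangents have a fixed product less than one have the smallest sum when they are equal. This yields the classical bound

$$\text{area}\le\pi-2\alpha,\qquad\cos(\pi-2\alpha)=1-2\tau^2,\tag{2.3}$$

with equality for $\gamma=\alpha=\gamma_1+\gamma_2$. In $\mathbb H^n$, parallel transport around a triangle rotates the plane of the triangle by its area and fixes the orthogonal complement. In a Hadamard manifold of curvature at most −1, each angle of a triangle is at most the corresponding angle of the comparison triangle in $\mathbb H^2$ with the same side lengths [2, Chapter II.1].

**Paths on spheres.** An *arc* is a minimizing geodesic of $S$ of length less than π. We repeatedly use the following fact.

(H) Two paths in $S$ that have the same endpoints and avoid a point $c$ are homotopic with fixed endpoints, by a homotopy depending continuously on the paths and on $c$.

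Indeed, one interpolates linearly after stereographic projection from $c$.

Fix $e\in S$. Let Ω be the space of continuous loops $[0,1]\to S$ based at $e$, with the uniform topology. Let $\Omega_\ell$ be the subspace of $\ell$-Lipschitz loops, and $I(\ell)$ the image of $H_*(\Omega_\ell)$ in $H_*(\Omega)$. For $0<\beta<\pi$ put

$$C_N:=\{(a_1,\dots,a_N)\in S^N:\angle(a_{k-1},a_k)<\beta,\ k=1,\dots,N+1\},\qquad a_0=a_{N+1}=e,$$

where $S^N$ is the $N$-fold product. Let $\Lambda_N\colon C_N\to\Omega$ join consecutive points by arcs.

**Two lemmas.** Both are consequences of standard facts.

LEMMA 2.1. *Let $n\ge2$. Then $I(N\beta)$ is contained in the image of $(\Lambda_N)_*$. Moreover, the increasing family $I(\ell)$ is not eventually constant.*

*Proof.* Evaluation at the times $k/(N+1)$ maps $\Omega_{N\beta}$ into $C_N$. By (H), its composition with $\Lambda_N$ is homotopic to the inclusion $\Omega_{N\beta}\to\Omega$. This proves the first claim. Since $C_N$ is semialgebraic, its homology is finite-dimensional, and hence so is every $I(\ell)$.

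The loops occurring in a singular cycle of Ω are equicontinuous. Sampling them finely enough deforms the cycle into some $\Omega_\ell$, so $\bigcup_\ell I(\ell)=H_*(\Omega)$. This space is infinite-dimensional. For $n=2$ there are infinitely many components, and for $n\ge3$ there is homology in every degree divisible by $n-2$ [18, section 17]. ∎

LEMMA 2.2. *Let $P$ be a closed connected manifold, $F\colon P\to P$ a map homotopic to the identity, and $U\subseteq P$ open. Then $F_*\colon H_*(F^{-1}(U))\to H_*(U)$ is surjective.*

*Proof.* By Poincaré duality [12, Theorem 3.35], every $h\in H_j(U)$ has the form $\mu_K\frown\omega$. Here $K\subset U$ is compact, $\mu_K$ is the fundamental class of $(U,U\setminus K)$, and ω is a cohomology class of this pair. The set $K'=F^{-1}(K)$ is compact. Since $F_*[P]=[P]$, excision gives $F_*\mu_{K'}=\mu_K$. Therefore $h=F_*(\mu_{K'}\frown F^*\omega)$. ∎

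## 3. Transported vector fields on Hadamard manifolds.

The results of this section and the next require the following.

*Assumption* 3.1.

(i) $M$ is a Hadamard manifold of dimension $n\ge2$ with sectional curvature at most −1.

(ii) The retraction is the exponential map, and the vector transport is isometric and satisfies (2.1).

We first fix some constants. Let $r,\varepsilon>0$ satisfy $\tau:=\tanh(r/2)\tanh(\varepsilon/2)\le1/\sqrt2$, so that $\alpha:=\arccos\tau\in[\pi/4,\pi/2)$. Take the triangle in $\mathbb H^2$ with sides $r,\varepsilon$ and included angle α. Let $r'$ be its third side, and let φ and $\alpha'$ be the angles opposite to ε and $r$, respectively. By (2.2), $\varphi+\alpha'=\alpha$. In particular $\alpha'<\alpha$, whence $r<r'<r+\varepsilon$. Put

$$A:=\pi-2\alpha,\qquad\beta:=\pi-\alpha-\alpha'=A+\varphi.\tag{3.1}$$

Then $0<A\le\pi/2$ and $\cos A=\sigma(r,\varepsilon)$.

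The next lemma says that if the radial field turns by less than β between two points, then these points are close. It is the only place where curvature and the locking condition are used.

LEMMA 3.2. *Under Assumption* 3.1, *let $\operatorname{dist}(o,x)=r$ and $\operatorname{dist}(o,y)=r'$. Let $w\in T_xM$ be the unit vector pointing to $y$. If $\angle(\nu(x),Q(x,y)\nu(y))<\beta$, then the following hold.*

(i) *$\operatorname{dist}(x,y)<\varepsilon$ and $\angle(\nu(x),\nu(y))<\varphi$. In particular, the segment $[x,y]$ avoids $o$.*

(ii) *The path $Q(x,z)\nu(z)$, $z\in[x,y]$, avoids $-w$.*

(iii) *The arc from $\nu(x)$ to $Q(x,y)\nu(y)$ avoids $-w$.*

*Proof.* Let $\alpha_o,\alpha_x,\alpha_y$ be the angles of the triangle $oxy$, and let bars denote comparison angles. We have $\angle(\nu(x),w)=\pi-\alpha_x$. By isometry and (2.1),

$$\angle(Q(x,y)\nu(y),w)=\alpha_y.\tag{3.2}$$

The triangle inequality on $S$ gives

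$$\beta>\pi-\alpha_x-\alpha_y\ge\pi-\bar\alpha_x-\bar\alpha_y.$$

By (2.2) with sides $r,r'$, the right-hand side is an increasing function of $\bar\alpha_o$, and it equals β for $\bar\alpha_o=\varphi$. Hence $\angle(\nu(x),\nu(y))=\alpha_o\le\bar\alpha_o<\varphi$. The law of cosines then gives $\operatorname{dist}(x,y)<\varepsilon$. This proves (i).

If $Q(x,z)\nu(z)=-w$, then by (2.1) the geodesic from $x$ to $y$ heads straight for $o$ at $z$. As it does not reach $o$, we would have $r'<r$. This proves (ii).

For (iii) we show that $\bar\alpha_y\le\alpha+\alpha'$. The angle $\bar\alpha_y$ is acute because $r<r'$, so we may assume $\alpha+\alpha'<\pi/2$. Since $\alpha\ge\pi/4$, we then have $\alpha'<\pi/4$ and

$$\sin\alpha\,\sin(\alpha+\alpha')\ge\sin\tfrac\pi4\,\sin(\tfrac\pi4+\alpha')=\tfrac12(\cos\alpha'+\sin\alpha')\ge\sin\alpha'.$$

Applying the law of sines in both hyperbolic triangles, we get

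$$\sin\bar\alpha_y\le\frac{\sinh r}{\sinh r'}=\frac{\sin\alpha'}{\sin\alpha}\le\sin(\alpha+\alpha'),$$

as claimed. By (3.2), the distance from $Q(x,y)\nu(y)$ to $-w$ is $\pi-\alpha_y\ge\beta$. This exceeds the length of the arc. ∎

We can now prove the inequality on which the stationarity result rests.

THEOREM 3.3. *Under Assumption* 3.1, *let $o\in M$ and $r,\varepsilon>0$. Let $v$ and $X$ be continuous unit vector fields on $\bar B(o,r)$ and $\bar B(o,r+\varepsilon)$, respectively. Then there are $x\in\bar B(o,r)$ and $y\in\bar B(x,\varepsilon)$ with*

$$\langle v(x),\mathcal T_{x\leftarrow y}X(y)\rangle\le\sigma(r,\varepsilon).$$

*Proof.* Decreasing ε if necessary, we may assume $\tau\le1/\sqrt2$ and use the constants (3.1). Suppose that the claim fails. By compactness there is $\theta<A$ such that

$$\angle(v(x),Q(x,y)X(y))\le\theta\quad\text{for all }x\in\bar B(o,r),\ y\in\bar B(x,\varepsilon).\tag{3.3}$$

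Take $e:=X(o)$ as the base point of Ω. We will find a constant $c$ such that

$$I(N\beta)\subseteq I\big(N(\theta+\varphi)+c\big)\quad\text{for all even }N\ge2.\tag{3.4}$$

Since $\theta+\varphi<\beta$, this implies $I(N\beta)=I((N-2)\beta)$ for all large even $N$, contradicting Lemma 2.1.

*Step 1: polygons between two spheres.* For $p=(p_1,\dots,p_N)\in S^N$ let $p_0=e$, and put

$$z_k:=\exp_o(rp_k)\ \text{ for even }k,\qquad z_k:=\exp_o(r'p_k)\ \text{ for odd }k.$$

Let $z(t)$, $0\le t\le N$, be the geodesic polygon with $z(k)=z_k$. It lies in the convex set $\bar B(o,r')$. There is a unique path $G(t)$ of orthogonal matrices with $G(0)=\mathrm{Id}$ and

$$G(t)=G(k)\,Q(z_k,z(t))\quad\text{whenever }k\text{ is even and }|t-k|\le1.\tag{3.5}$$

Indeed, $G(k)$ determines $G(k+1)$, which determines $G(k+2)$. The path $G$ is continuous in $t$ and $p$. Define

$$F\colon S^N\to S^N,\qquad F(p):=(G(1)p_1,\dots,G(N)p_N).$$

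Replacing $r,r'$ by $sr,sr'$ and letting $s$ decrease to zero deforms $F$ into the identity. Let $W:=F^{-1}(C_N)$. By Lemmas 2.1 and 2.2, $I(N\beta)$ lies in the image of $(\Lambda_N\circ F)_*\colon H_*(W)\to H_*(\Omega)$. To prove (3.4), it thus suffices to deform $\Lambda_N\circ F\colon W\to\Omega$ into $\Omega_{N(\theta+\varphi)+c}$. All homotopies below fix endpoints and are continuous in $p\in W$.

*Step 2: splitting the loop.* Let $p\in W$, let $k$ be even, and let $l=k\pm1\in\{1,\dots,N\}$. By (3.5),

$$\angle(p_k,Q(z_k,z_l)p_l)=\angle(G(k)p_k,G(l)p_l)<\beta.$$

So Lemma 3.2 applies to every edge of $z$, with $x=z_k$ and $y=z_l$. By parts (ii) and (iii), the arc from $G(k)p_k$ to $G(l)p_l$ and the path $G(t)\nu(z(t))$ over that edge both avoid $-G(k)w$. By (H), the first $N$ arcs of $\Lambda_N(F(p))$ are together homotopic to $t\mapsto G(t)\nu(z(t))$.

This path is the diagonal of the square $(s,t)\mapsto G(s)\nu(z(t))$, and $\nu(z(0))=e$. It is therefore homotopic to the concatenation of

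$$\Gamma_1(t):=G(t)e\qquad\text{and}\qquad\Gamma_2(t):=G(N)\nu(z(t)).$$

*Step 3: shortening $\Gamma_2$.* On an edge with even endpoint $k$, the path $\nu(z(t))$ avoids $-p_k$, since otherwise the edge would pass through $o$. By (H) and Lemma 3.2(i), $\Gamma_2$ is homotopic to a concatenation of $N$ arcs, each of length at most φ.

*Step 4: shortening $\Gamma_1$.* Consider the square

$$(s,t)\mapsto G(t)\,X\big(\exp_o(s\exp_o^{-1}z(t))\big),\qquad0\le s\le1,\quad0\le t\le N.$$

Its side $s=0$ is $\Gamma_1$. Hence $\Gamma_1$ is homotopic to the concatenation of three paths: $\lambda_0$, the path $t\mapsto G(t)X(z(t))$, and the reverse of $G(N)\lambda_N$. Here $\lambda_k(s):=X(\exp_o(srp_k))$.

Since $X$ is uniformly continuous, there is an integer $m$, independent of $N$ and $p$, such that $\lambda_0$ and $\lambda_N$ move by at most $\pi/2$ on every interval of length $1/m$. By (H), each can be replaced by $m$ arcs of length at most $\pi/2$.

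For the middle path, let $k$ be even and $|t-k|\le1$. Then $\operatorname{dist}(z_k,z(t))\le\varepsilon$, so (3.3) and (3.5) give

$$\angle\big(G(k)v(z_k),\,G(t)X(z(t))\big)\le\theta<\pi/2.$$

On each of the intervals $[0,1],[1,3],\dots,[N-1,N]$, the middle path thus stays in a convex cap of radius θ. By (H), it is homotopic to a concatenation of $N/2+1$ arcs, each of length at most $2\theta$.

*Step 5: conclusion.* Together with the closing arc of $\Lambda_N(F(p))$, whose length is less than π, we have obtained a closed polygon. The stated bounds on its arcs add up to $N(\theta+\varphi)+c$, where $c=2\theta+(m+1)\pi$. Give each arc a time interval proportional to its bound. This reparametrization does not depend on $p$, and it produces a map $W\to\Omega_{N(\theta+\varphi)+c}$. This proves (3.4). ∎

## 4. Stationarity result.

Subgradients need not form a continuous field. We therefore pass through a statement about arbitrary vectors on a finite set, which is also the form relevant to sampling.

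PROPOSITION 4.1. *Under Assumption* 3.1, *let $o\in M$, $r,\varepsilon>0$, and $\delta>\sigma(r,\varepsilon)$. There is a finite set $Y\subset\bar B(o,r+\varepsilon)$ with the following property. For every choice of $\xi_y\in T_yM$ with $\|\xi_y\|\le1$, $y\in Y$, there is $x\in\bar B(o,r)$ such that*

$$\operatorname{conv}\{\mathcal T_{x\leftarrow y}(\xi_y):y\in Y\cap\bar B(x,\varepsilon)\}$$

*contains a vector of norm at most δ.*

*Proof.* Choose $0<\varepsilon'<\varepsilon$ with $\sigma':=\sigma(r,\varepsilon')<\delta$. Choose $0<\eta\le(\varepsilon-\varepsilon')/2$ such that, in the operator norm,

$$\|Q(x,y)-Q(x',y')\|<\delta-\sigma'$$

for all points of $\bar B(o,r+\varepsilon)$ with $\operatorname{dist}(x,x')\le\eta$ and $\operatorname{dist}(y,y')\le\eta$. Let $Z\subset\bar B(o,r)$ and $Y\subset\bar B(o,r+\varepsilon)$ be finite sets whose open η-balls cover the respective balls. Let $(\chi_x)_{x\in Z}$ and $(\psi_y)_{y\in Y}$ be subordinate partitions of unity.

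Suppose that the conclusion fails at every $x\in Z$. Normalizing the shortest element of the convex hull gives a unit vector $v_x$ with $\langle v_x,Q(x,y)\xi_y\rangle>\delta$ for all $y\in Y\cap\bar B(x,\varepsilon)$. Put

$$v:=\sum_{x\in Z}\chi_xv_x,\qquad X:=\sum_{y\in Y}\psi_y\xi_y.$$

Let $x'\in\bar B(o,r)$ and $y'\in\bar B(x',\varepsilon')$. Every pair $(x,y)$ with $\chi_x(x')\psi_y(y')>0$ satisfies $\operatorname{dist}(x,y)\le\varepsilon$. Hence

$$\langle v(x'),Q(x',y')X(y')\rangle>\sigma'\ge0.$$

In particular, $v$ has no zero on $\bar B(o,r)$, and $X$ has no zero on $\bar B(o,r+\varepsilon')$. Both fields have norm at most one, so the inequality persists after normalization. This contradicts Theorem 3.3. ∎

THEOREM 4.2. *Under Assumption* 3.1, *let $f\colon M\to\mathbb R$ be locally Lipschitz, $o\in M$, and $r,\varepsilon>0$. If $L>0$ bounds the norms of the subgradients of $f$ on $\bar B(o,r+\varepsilon)$, then*

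$$\min_{x\in\bar B(o,r)}\rho_\varepsilon(x)\le L\,\sigma(r,\varepsilon).$$

*In particular, $\bar B(o,r)$ contains an ε-stationary point of $f$ whenever*

$$\tanh(r/2)\tanh(\varepsilon/2)\ge1/\sqrt2.\tag{4.1}$$

*Such a radius $r$ exists for every $\varepsilon>\operatorname{arccosh}3$.*

*Proof.* Proposition 4.1 with $\xi_y\in L^{-1}\partial f(y)$ shows that the infimum is at most $L\delta$ for every $\delta>\sigma(r,\varepsilon)$. It is attained by lower semicontinuity. The last claim follows from $\tanh^2(\varepsilon/2)=(\cosh\varepsilon-1)/(\cosh\varepsilon+1)$. ∎

For curvature at most $-\kappa<0$, replace $r,\varepsilon$ in (1.1) and (4.1) by $r\sqrt\kappa,\varepsilon\sqrt\kappa$. Passing to the universal cover extends the theorem to complete manifolds with the same curvature bound, provided that ε is below the injectivity radius.

The constants cannot be improved in any dimension.

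THEOREM 4.3. *Let $M=\mathbb H^n$, $n\ge2$, with parallel transport, and let $o\in M$.*

(i) *There is a smooth, bounded, Lipschitz function that has no ε-stationary point in $\bar B(o,r)$ whenever* (4.1) *fails. For $\varepsilon\le\operatorname{arccosh}3$ it has no ε-stationary point at all.*

(ii) *The conclusion of Proposition* 4.1 *fails for every $\delta<\sigma(r,\varepsilon)$.*

(iii) *For every $\varepsilon>0$, with the maximum taken over all $1$-Lipschitz functions,*

$$\max_f\ \inf_{x\in M}\rho_\varepsilon(x)=\max\Big\{0,\ \frac{3-\cosh\varepsilon}{1+\cosh\varepsilon}\Big\}.$$

*Proof.* The matrix $Q(x,y)$ is the holonomy of the triangle $oxy$. By (2.3), the first coordinate vector $e_1$ satisfies

$$\langle e_1,Q(x,y)e_1\rangle\ge1-2\tanh^2(r/2)\tanh^2(\varepsilon/2)\tag{4.2}$$

for all $x\in\bar B(o,r)$ and $y\in\bar B(x,\varepsilon)$. The choice $\xi_y=e_1$ proves (ii).

For (i), use the Poincaré ball model centered at $o$, and let $f(z)=z_1$. The normalized coordinate fields are parallel along radial geodesics, so $\operatorname{grad}f(z)=\frac12(1-|z|^2)e_1$ in our identification. If (4.1) fails, the right-hand side of (4.2) is positive. Then all elements of $\partial_\varepsilon f(x)$ have positive inner product with $e_1$. For $\varepsilon\le\operatorname{arccosh}3$, condition (4.1) fails for every $r$.

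The upper bound in (iii) follows from Theorem 4.2 as $r\to\infty$. For the lower bound, let $f$ be a Busemann function. Its gradient has norm one, and the angle between $\operatorname{grad}f(x)$ and $\mathcal T_{x\leftarrow y}\operatorname{grad}f(y)$ is the area of the triangle formed by $x$, $y$, and the ideal point of $f$. Letting one side tend to infinity in (2.3), we see that for $y\in\bar B(x,\varepsilon)$ the cosine of this angle is at least

$$1-2\tanh^2(\varepsilon/2)=\frac{3-\cosh\varepsilon}{1+\cosh\varepsilon}.$$

This number is thus a lower bound for $\rho_\varepsilon(x)$. ∎

The isometries that preserve a Busemann function up to constants act transitively on $\mathbb H^n$. For $\varepsilon>\operatorname{arccosh}3$, every point is therefore ε-stationary for this function, although it is convex, unbounded below, and has gradient of norm one everywhere.

## 5. Exact certificates in two special geometries.

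In this section $\mathcal T$ is parallel transport. A query at $y$ returns one arbitrary element of $\partial f(y)$.

**Hyperbolic space.** The set $Y$ in Proposition 4.1 may be very large. For a somewhat larger radius, three points are enough. Let

$$\varepsilon_3:=\operatorname{arccosh}\frac{\cos(\pi/12)}{1-\cos(\pi/12)}<4.04.$$

This is the side length of the equilateral hyperbolic triangle with angles $\pi/12$, whose area is $3\pi/4$.

THEOREM 5.1. *Let $f$ be locally Lipschitz on $\mathbb H^n$, $n\ge2$, and let $\varepsilon\ge\varepsilon_3$. Three deterministic queries suffice to find a point $x$ and at most two subgradients in $\bar B(x,\varepsilon)$ whose transports to $x$ have zero in their convex hull.*

*Proof.* We may assume that no query returns zero. Consider first nonzero vectors $\xi,\xi'$ at points $y,y'$ of distance $\varepsilon_3$. Let $\psi,\psi'$ be their angles with the oriented geodesic from $y$ to $y'$. We claim that they yield a certificate if $|\psi-\psi'|\ge\pi/4$.

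Reversing the orientation if necessary, assume $\psi'-\psi\ge\pi/4$. Let $u$ be the oriented unit tangent at $y$, and put

$$a=\xi/\|\xi\|,\qquad b=-\mathcal T_{y\leftarrow y'}(\xi')/\|\xi'\|.$$

Choose a plane $\Pi\subseteq T_y\mathbb H^n$ containing $u$ and $a-b$. Then $a$ and $b$ have the same component in $\Pi^\perp$, so their projections to Π have a common length $\varrho\le1$. It is positive because $\cos\psi\ne\cos\psi'$. The angle between the projections is at most the sum of their angles with $u$, which is

$$\arccos\frac{\cos\psi}\varrho+\pi-\arccos\frac{\cos\psi'}\varrho=\pi-\int_{\cos\psi'}^{\cos\psi}\frac{ds}{\sqrt{\varrho^2-s^2}}\le\pi-(\psi'-\psi)\le\frac{3\pi}4.$$

So a rotation of Π by an angle in $[-3\pi/4,3\pi/4]$ maps $b$ to $a$.

Let $x$ move along the perpendicular bisector of $[y,y']$ in the hyperbolic plane tangent to Π, staying within $\varepsilon_3$ of $y$ and $y'$. The signed area of the triangle $yy'x$ takes every value in that interval. For a suitable $x$, the holonomy of the triangle thus maps $b$ to $a$. This means that $\mathcal T_{x\leftarrow y}(\xi)$ and $\mathcal T_{x\leftarrow y'}(\xi')$ point in opposite directions, which proves the claim.

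Now query any point $y_1$ to obtain $\xi_1$. Let $y_2=\exp_{y_1}(\varepsilon_3\xi_1/\|\xi_1\|)$, complete $y_1,y_2$ to an equilateral triangle $y_1y_2y_3$, and query $y_2$ and $y_3$. Write $u_{ij}$ for the tangent of the geodesic from $y_i$ to $y_j$. Suppose that the claim applies to none of the three sides. Going from $y_1$ to $y_3$ through $y_2$, we obtain successively

$$\angle(\xi_2,u_{12})<\tfrac\pi4,\qquad\angle(\xi_2,u_{23})>\tfrac{11\pi}{12}-\tfrac\pi4=\tfrac{2\pi}3,\qquad\angle(\xi_3,u_{23})>\tfrac{5\pi}{12}.$$

Going directly, we obtain

$$\angle(\xi_1,u_{13})=\tfrac\pi{12},\qquad\angle(\xi_3,u_{13})<\tfrac\pi3,\qquad\angle(\xi_3,u_{23})<\tfrac{5\pi}{12}.$$

This is a contradiction. ∎

**Positive definite matrices.** Equip the real symmetric positive definite $d\times d$ matrices with the metric $\langle U,V\rangle_P=\operatorname{tr}(P^{-1}UP^{-1}V)$. The function $\log\det$ has a nonzero parallel gradient, and hence no ε-stationary point. We show that the situation changes on the totally geodesic submanifold $M_d$ of matrices with determinant one. For $d\ge3$ it contains flat planes, so Theorem 4.2 does not apply.

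The tangent space of $M_d$ at the identity is the space $E$ of traceless symmetric matrices. The group $\mathrm{SL}(d,\mathbb R)$ acts transitively by the isometries $P\mapsto gPg^T$. Parallel transport from $P$ to the identity is $U\mapsto P^{-1/2}UP^{-1/2}$. Hence, if $u$ is the orthogonal polar factor of $g$,

$$\mathcal T_{\mathrm{Id}\leftarrow gg^T}(gZg^T)=uZu^T,\qquad Z\in E.\tag{5.1}$$

Let $K_+$ be the set of matrices in $\mathrm{SO}(d)$ all of whose principal minors are positive. It is an open neighborhood of the identity and is invariant under conjugation by signed permutations.

LEMMA 5.2. *Let $d\ge2$. For nonzero $V,Z\in E$ there is $k\in K_+$ with $\langle V,kZk^T\rangle<0$.*

*Proof.* Suppose that $q(k):=\langle V,kZk^T\rangle$ is nonnegative on $K_+$, and hence on its closure. Write $q(\mathrm{Id})=D+O$, where $D$ and $O$ are the contributions of the diagonal and off-diagonal entries.

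The diagonal and off-diagonal parts of $E$ are inequivalent, absolutely irreducible representations of the group of signed permutations. Average $q$ over the conjugates of $k\in\operatorname{cl}K_+$ under this group. By Schur's lemma, the averaged map $Z\mapsto kZk^T$ acts on each part as a scalar, namely its normalized trace. Therefore

$$\frac{\sum_ik_{ii}^2-1}{d-1}\,D+\binom d2^{-1}\sum_{i<j}(k_{ii}k_{jj}+k_{ij}k_{ji})\,O\ge0.\tag{5.2}$$

Consider a product $k=R_1\cdots R_{d-1}$, where $R_j$ rotates the coordinate plane $(j,j+1)$ by $\theta_j$. Its principal minor with index set $J$ is the product of $\cos\theta_j$ over those $j$ for which exactly one of $j,j+1$ lies in $J$. To see this, act on basis vectors of the exterior algebra and note that only $R_j$ can change the number of indices not exceeding $j$. Hence $k\in\operatorname{cl}K_+$ whenever all $\theta_j\in[0,\pi/2]$.

Take $\theta_j=\pi/2$ for odd $j$ and $\theta_j=0$ for even $j$. Then (5.2) gives $D+O\le0$ if $d$ is even, and $O\le0$ if $d$ is odd. In the odd case, take also $\theta_j=\pi/2$ for all $j$. Then $k$ is a signed $d$-cycle, and (5.2) gives $D\le0$. In both cases $q(\mathrm{Id})=0$, so the identity is a local minimizer of $q$ on $\mathrm{SO}(d)$.

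We finish with the usual analysis of such critical points, cf. [3]. The first-order condition says that $V$ and $Z$ commute. Let $v_i,z_i$ be their eigenvalues in a common orthonormal eigenbasis. Rotating the $(i,j)$ eigenplane by a small angle θ gives $q=-\sin^2\theta\,(v_i-v_j)(z_i-z_j)$. So all products $(v_i-v_j)(z_i-z_j)$ are nonpositive. Their sum over $i<j$ is $d\langle V,Z\rangle=0$, so they all vanish. This is impossible, because two nonconstant sequences differ simultaneously at some pair of indices. ∎

THEOREM 5.3. *For every $d\ge2$ there are $\varepsilon_d>0$ and a finite set $Y\subset M_d$ of diameter at most $\varepsilon_d$ with the following property. For every choice of $\xi_y\in T_yM_d$, $y\in Y$, there is $x\in Y$ such that*

$$0\in\operatorname{conv}\{\mathcal T_{x\leftarrow y}(\xi_y):y\in Y\}.$$

*Consequently, for $\varepsilon\ge\varepsilon_d$, every closed ball of radius $\varepsilon_d$ contains an ε-stationary point of every locally Lipschitz function on $M_d$.*

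*Proof.* By Lemma 5.2 and compactness, there are $k_1,\dots,k_m\in K_+$ and $\eta>0$ such that

$$\min_i\langle V,k_iZk_i^T\rangle<-2\eta\quad\text{for all unit }V,Z\in E.\tag{5.3}$$

Partition the unit sphere of $E$ into $c$ sets of diameter at most η, which we call colors. Since the leading minors of $k_i$ are positive, $k_i=b_iU_i$, where $b_i$ is unit lower triangular and $U_i$ is upper triangular with positive diagonal. Put

$$a:=\operatorname{diag}(t^{d-1},t^{d-3},\dots,t^{1-d}),\qquad g_i:=b_ia.$$

We claim that the polar factor $u$ of a fixed word $h=g_{i_1}\cdots g_{i_j}$, $j\ge1$, tends to $k_{i_1}$ as $t\to\infty$. Since $a^sb_ia^{-s}\to\mathrm{Id}$ for $s\ge1$, we have $h=ba^j$ with $b\to b_{i_1}$. The matrix $u^Tba^j$ is symmetric positive definite. Thus $B:=u^Tb$ is bounded, has positive diagonal, and satisfies

$$B_{pq}=B_{qp}(a_{pp}/a_{qq})^j\to0\quad\text{for }p>q.$$

For any cluster point $\bar u$ of $u$, the invertible matrix $\bar u^Tb_{i_1}$ is therefore upper triangular with positive diagonal. Uniqueness of the QR decomposition gives $\bar u=k_{i_1}$, which proves the claim.

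Fix $t$ so large that $\|u-k_{i_1}\|\le\eta/2$ in the operator norm for all nonempty words of length at most $c$. The words of length at most $c$ form an $m$-ary tree of depth $c$. Let $Y$ consist of the corresponding points $gg^T$, and let $\varepsilon_d$ be its diameter. We may assume that all $\xi_y$ are nonzero and, after rescaling, that they have norm one. Write the vector at a leaf $g$ as $gZ_gg^T$, and give the leaf the color of $Z_g$.

We use a standard pigeonhole argument. If the leaves of a subtree of depth $j\ge1$ carry at most $j$ colors, then at some inner node one color occurs in the subtrees of all $m$ children. For $j=1$ this is clear. For $j>1$, take any color that occurs. Either it occurs in the subtree of each child of the root, or induction applies to a child whose subtree misses it.

We obtain a node $w$ and leaves $wh_1,\dots,wh_m$ of one color, where $h_i$ begins with $g_i$. Let $Z_i:=Z_{wh_i}$, let $u_i$ be the polar factor of $h_i$, and put $x=ww^T$. After applying the isometry given by $w^{-1}$, formula (5.1) identifies the vectors transported to $x$ with $u_iZ_iu_i^T$. These satisfy

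$$\|u_iZ_iu_i^T-k_iZ_1k_i^T\|\le2\eta.$$

By (5.3), every unit $V$ has negative inner product with one of them. Hence zero lies in their convex hull.

For the last assertion, move a point of $Y$ to the center of the ball by an isometry and choose $\xi_y\in\partial f(y)$. ∎

The radius $\varepsilon_d$ obtained in this way is very large. We do not know the optimal value for $d\ge3$.

## REFERENCES

[1] G. C. Bento, J. X. Cruz Neto, and I. D. L. Melo, *Fenchel conjugate via Busemann function on Hadamard manifolds*, Appl. Math. Optim., 88 (2023), article 83.

[2] M. R. Bridson and A. Haefliger, *Metric Spaces of Non-Positive Curvature*, Springer, Berlin, 1999.

[3] R. W. Brockett, *Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems*, Linear Algebra Appl., 146 (1991), pp. 79–91.

[4] J. V. Burke, A. S. Lewis, and M. L. Overton, *A robust gradient sampling algorithm for nonsmooth, nonconvex optimization*, SIAM J. Optim., 15 (2005), pp. 751–779.

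[5] C. Criscitiello, *Tight lower bounds for Lipschitz geodesically convex optimization on hyperbolic space*, preprint, arXiv:2610.26815, 2026.

[6] C. Criscitiello and N. Boumal, *Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles*, in Proceedings of the 35th Conference on Learning Theory, 2022.

[7] D. DeTurck, H. Gluck, and P. A. Storm, *Lipschitz minimality of Hopf fibrations and Hopf vector fields*, Algebr. Geom. Topol., 13 (2013), pp. 1369–1412.

[8] M. Díaz, B. Grimmer, and I. McPherson, *Nonsmooth Riemannian optimization with inexact manifold primitives via bundle methods*, preprint, arXiv:2604.27078, 2026.

[9] A. A. Goldstein, *Optimization of Lipschitz continuous functions*, Math. Program., 13 (1977), pp. 14–22.

[10] P. Grohs and S. Hosseini, *ε-subgradient algorithms for locally Lipschitz functions on Riemannian manifolds*, Adv. Comput. Math., 42 (2016), pp. 333–360.

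[11] M. Gromov, *Homotopical effects of dilatation*, J. Differential Geom., 13 (1978), pp. 303–310.

[12] A. Hatcher, *Algebraic Topology*, Cambridge University Press, Cambridge, 2002.

[13] S. Hosseini and A. Uschmajew, *A Riemannian gradient sampling algorithm for nonsmooth optimization on manifolds*, SIAM J. Optim., 27 (2017), pp. 173–189.

[14] W. Huang, K. A. Gallivan, and P.-A. Absil, *A Broyden class of quasi-Newton methods for Riemannian optimization*, SIAM J. Optim., 25 (2015), pp. 1660–1685.

[15] K. C. Kiwiel, *Convergence of the gradient sampling algorithm for nonsmooth nonconvex optimization*, SIAM J. Optim., 18 (2007), pp. 379–388.

[16] G. Kornowski, *The exponential price of determinism in nonsmooth nonconvex optimization*, preprint, arXiv:2609.23837, 2026.

[17] A. Kristály, C. Li, G. López-Acedo, and A. Nicolae, *What do 'convexities' imply on Hadamard manifolds?*, J. Optim. Theory Appl., 170 (2016), pp. 1068–1074.

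[18] J. Milnor, *Morse Theory*, Ann. of Math. Stud. 51, Princeton University Press, Princeton, NJ, 1963.

[19] E. Sahinoglu, Y. Sun, and S. Shahrampour, *Finite-time analysis of stochastic nonconvex nonsmooth optimization on the Riemannian manifolds*, preprint, arXiv:2510.21468, 2025.

[20] J. Zhang, H. Lin, S. Jegelka, S. Sra, and A. Jadbabaie, *Complexity of finding stationary points of nonconvex nonsmooth functions*, in Proceedings of the 37th International Conference on Machine Learning, 2020.
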